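# The cost of log-concavity for adaptive Bayesian credible bands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many priors for curves and surfaces are log-concave once their hyperparameters are fixed. Examples are Gaussian processes, Laplace series and total variation priors. We show that Bayes' rule cannot make such priors adaptive in the uniform norm. A fixed prior of this type with a moderate number of hyperparameters loses a power of $n$ on one of any two Hölder classes. If it estimates very smooth functions well, then its rate exponent for $\beta$-Hölder functions of $d$ variables is at most $\beta/(2\beta+4d/3)$. The same bound holds for arbitrary mixtures of stationary log-concave processes, and it becomes $\beta/(2\beta+2d)$ if these processes are Gaussian. Both exponents are attained in the white noise model. A credible band, however it is centred or inflated, is either correspondingly wide or fails to cover.

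*AMS subject classification.* 62G15, 62G08, 62G20.

*Keywords and phrases.* Credible band, Adaptation, Uniform norm, Log-concave prior, Hierarchical Bayes

## 1 Introduction and main results

Consider the problem of recovering a function $f:[0,1]^d\to\mathbb R$ from observations

$$Y_x=f(x)+\xi_x,\qquad x\in\Delta_n\mathbb Z^d\cap(0,1]^d. \tag{1.1}$$

The grid has mesh $\Delta_n$ and $n$ points, and the $\xi_x$ are independent standard normal variables. We also consider the white noise model with noise level $n^{-1/2}$. Let $\mu_n$ be counting measure on the grid in the first model, and $n$ times Lebesgue measure in the second. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm of $L_2(\mu_n)$, and $\|\cdot\|_{n,\infty}$ for the norm of $L_\infty(\mu_n)$, which is at most the uniform norm $\|\cdot\|_\infty$. In both models $Y=f+\xi$, where $\xi$ is standard Gaussian noise on $L_2(\mu_n)$.

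The minimax rate in the uniform norm for $\beta$-Hölder functions is $(\log n/n)^{\beta/(2\beta+d)}$ (Stone 1982). As $\beta$ is unknown, a Bayesian gives the prior some hyperparameters and lets the posterior determine them. For the $L_2$-norm this works well (e.g. van der Vaart and van Zanten 2009; Agapiou and Savva 2024).

Sniekers and van der Vaart (2020) asked whether it also produces good credible bands. For scaled Brownian motion they proved coverage, at a width within a logarithmic factor of the minimax rate, for self-similar functions whose smoothness in the $L_2$-sense does not exceed their Hölder smoothness. They traced both this restriction and the logarithmic loss to the fact that the likelihood is tied to the $L_2$-norm. One may hope that another process or another hyperprior removes the restriction. We show that this is impossible within a very large class of priors, and we determine the loss.

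Call a random function $W$ *log-concave* if every vector $(\langle W,g_1\rangle_n,\dots,\langle W,g_k\rangle_n)$ has a log-concave law, possibly degenerate. This includes all Gaussian processes, series with independent Laplace or uniform coefficients, priors defined by convex penalties, and their restrictions to convex sets. A *hierarchical log-concave prior* $\Pi$ is the law of

$$\theta=W_\lambda,\qquad \lambda\sim\pi, \tag{1.2}$$

where $(W_\lambda)$ is a jointly measurable family of log-concave random functions, independent of $\lambda$. We write $\Pi_\lambda$ for the law of $W_\lambda$, and $\Pi(\cdot\mid Y)$ for the posterior distribution. Unless it is called *fixed*, the prior may depend on $n$.

Point masses are log-concave, so without a further condition every prior has the form (1.2). We consider two conditions, either of which will do.

**(F) Few hyperparameters.** There is a set $\Lambda_n$ with $\Pr(\lambda\notin\Lambda_n,\ \|\theta\|_n\le n)\le e^{-n}$ that can be partitioned into $N_n$ cells, with $\log N_n\le n^{o(1)}$, such that the $i$th cell contains a point $\lambda_i$ with

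$$\Pr\big(\|W_\lambda-W_{\lambda_i}\|_n>1/n\big)\le e^{-n}\quad\text{for every }\lambda\text{ in the cell}.$$

For instance, suppose that $\Lambda_n$ is of polynomial diameter and has dimension $n^{o(1)}$, and that $W_\lambda-W_{\lambda'}$ is log-concave with $\mathrm E\|W_\lambda-W_{\lambda'}\|_n^2\le n^C|\lambda-\lambda'|^\alpha$, for some $C,\alpha>0$. Then the partition exists by Lemma 9. This is the usual situation for scale, regularity and bandwidth parameters.

For the second condition, let the *admissible widths* $h\le1$ be the numbers $2^j\Delta_n$ in the regression model and $2^{-j}$ in the white noise model, for integers $j\ge0$.

**(H) Homogeneity.** There is an integer $r$ such that, for every $\lambda$, every admissible $h$, and every bounded $\psi$ supported in $(0,1)^d$ with $\psi(\cdot/h)$ orthogonal in $L_2(\mu_n)$ to the polynomials of degree less than $r$, the array

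$$\langle W_\lambda,\psi(\cdot/h-t)\rangle_n,\qquad t\in\{0,\dots,\lfloor1/h\rfloor-1\}^d,$$

is stationary. That is, subarrays that are translates of each other have the same law.

This holds if every $W_\lambda$ is stationary, or has stationary increments of order $r$, up to a polynomial trend of degree less than $r$. Nothing is asked of the hyperparameter or of $\pi$. For a Gaussian process $\lambda$ may be the entire spectral measure.

It remains to express that the prior can take advantage of smoothness. We use the standard prior mass condition for the $L_2$-rate $n^{-\gamma/(2\gamma+d)}$, at a single function $g$: for some constant $C$ and all large $n$,

$$\Pi\big(\|\theta-g\|_n^2\le R_n\big)\ge e^{-R_n},\qquad R_n=Cn^{d/(2\gamma+d)}. \tag{1.3}$$

The reader may think of $g=0$.

Fix $\beta>0$, and let $\|\cdot\|_\beta$ be the Hölder norm. We say that the posterior *misses at distance $\rho_n$ near $g$* if for every $M>0$ there exist $\delta>0$ and functions $f_n$, with $\|f_n-g\|_\beta\le M$ and $\|f_n-g\|_\infty\to0$, such that

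$$\Pr\nolimits_{f_n}\Big(\Pi\big(\|\theta-f_n\|_{n,\infty}\le\delta\rho_n\mid Y\big)\le e^{-n^\delta}\Big)\to1. \tag{1.4}$$

**Theorem 1 (Few hyperparameters).** *Let a hierarchical log-concave prior satisfy (F), and Eq. 1.3 for some bounded $g$ and some $\gamma>\beta$. Then the posterior misses at distance $n^{-a}$ near $g$, for every*

$$a>a_1:=\max\Big\{\frac{\beta}{2\beta+4d/3},\ \frac{\beta}{2\gamma+d}\cdot\frac{4\gamma+3d}{4\beta+3d}\Big\}.$$

The proof is in Section 3. The number $a_1$ is strictly smaller than the minimax exponent $\beta/(2\beta+d)$ for every $\gamma>\beta$. It equals $\beta/(2\beta+4d/3)$ when $\gamma\ge3\beta+3d/2$.

**Theorem 2 (Homogeneous priors).** *Let a hierarchical log-concave prior satisfy (H), and Eq. 1.3 for some $g\in C^\infty[0,1]^d$.*

*(i) If $\gamma>3\beta+d$, then the posterior misses at distance $\rho_n=n^{-a_2}$ near $g$, where*

$$a_2=\max\Big\{\frac\beta{2\beta+4d/3},\ \frac{3\beta}{2\gamma+d}\Big\}.$$

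*(ii) If $\gamma>\beta$ and every $W_\lambda$ is Gaussian, with mean a polynomial of degree less than $r$, then the posterior misses at distance $\rho_n=n^{-a_3}$ near $g$, where*

$$a_3=\max\Big\{\frac\beta{2\beta+2d},\ \frac{\beta}{2\gamma+d}\Big\}.$$

*In both cases the posterior mean $\hat f_n$, if it exists, satisfies $\Pr_{f_n}(\|\hat f_n-f_n\|_{n,\infty}>\delta\rho_n)\to1$.*

The proof is in Section 4. Again both exponents are smaller than the minimax exponent. The last assertion shows that the posterior is in the wrong place, and not merely too spread out.

The exponents $\beta/(2\beta+4d/3)$ and $\beta/(2\beta+2d)$ are exact. Let $(e_{j,i})$ be the orthonormal wavelet basis of piecewise polynomials of degree less than $r$ (Alpert 1993), where $j\ge0$ is the resolution level, and set

$$\theta=\sum_{j\ge0}\tau_j\sum_iX_{j,i}\,e_{j,i}. \tag{1.5}$$

All variables are independent. The scale $\tau_j$ equals $2^{-l}$ with probability $2^{-l-2}$, for every integer $l\ge2jd/3$, and is zero otherwise.

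**Theorem 3 (Attainment).** *In the white noise model let the $X_{j,i}$ be standard Laplace and $\rho_n=n^{-\beta/(2\beta+4d/3)}$, or let them be standard normal and $\rho_n=n^{-\beta/(2\beta+2d)}$. Then Eq. 1.5 defines a fixed hierarchical log-concave prior that satisfies (F), (H), and Eq. 1.3 with $g=0$ for every $\gamma$. For all $\beta\le r$ and $M>0$ there is a constant $C$ such that*

$$\sup_{\|f\|_\beta\le M}\mathrm E_f\,\Pi\big(\|\theta-f\|_\infty>C\rho_n\mid Y\big)\to0.$$

The proof is in Section 5.

The fraction $4/3$ can be explained informally. Divide the cube into $k$ cells, and put a bump of $A$ noise units in one of them. The Hölder condition allows $A^2\asymp nk^{-2\beta/d-1}$, and fitting the bump gains about $A^2$ in log likelihood. A log-concave law with standard deviation $\sigma$ charges at least about $A/\sigma$ for the bump, so we need $\sigma\gtrsim1/A$. If the hyperparameter cannot point at the cell, then most other cells receive the same $\sigma$, and this costs $k\sigma^4$ in log marginal likelihood. Thus the bump is ignored unless $A^2\gtrsim k^{1/3}$. A Gaussian law charges $A^2/\sigma^2$, which leads to $A^2\gtrsim k$. By comparison, thresholding finds the bump as soon as $A^2\gtrsim\log k$.

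For a fixed prior, Eq. 1.3 is not an extra assumption, because it follows from contraction.

**Proposition 4.** *If $\Pi$ is any fixed prior and $\mathrm E_g\Pi(\|\theta-g\|_\infty\le Mn^{-\gamma/(2\gamma+d)}\mid Y)\to1$ for some $M$, then Eq. 1.3 holds.*

Together with Theorem 1 this shows that *no fixed hierarchical log-concave prior with few hyperparameters attains the minimax rate in the uniform norm on two Hölder balls of different orders*. This remains true if logarithmic factors are forgiven, as these can be absorbed by decreasing $\gamma$ a little.

The theorems have the following consequences, proved in Section 6.

**Corollary 5.** *Assume the conditions of Theorem 1 or 2, and let $f_n$, $\delta$ and $\rho_n$ be as in Eq. 1.4.*

*(i) (Credible bands.) If $\hat C_n$ is any set of posterior probability at least $\eta>0$, then, with the diameter measured in $\|\cdot\|_{n,\infty}$,*

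$$\Pr\nolimits_{f_n}\big(f_n\in\hat C_n,\ \operatorname{diam}\hat C_n\le\delta\rho_n\big)\to0.$$

*(ii) (Empirical Bayes.) Let $\hat\lambda$ maximise the marginal likelihood over a set that carries $\pi$. Suppose that on this set $\Pi_\lambda\le K_n\Pi$ as laws on $L_2(\mu_n)$, with $\log K_n\le n^{o(1)}$. Then Eq. 1.4 and (i) hold for $\Pi_{\hat\lambda}(\cdot\mid Y)$, with a smaller $\delta$.*

*(iii) (Fixed functions.) Suppose that Eq. 1.3 holds for every $g\in C^\infty[0,1]^d$, and let $a$ exceed the relevant exponent $a_1$, $a_2$ or $a_3$. Then*

$$\liminf_{n\to\infty}\mathrm E_f\Pi\big(\|\theta-f\|_\infty\le n^{-a}\mid Y\big)=0$$

*for all $f$ in a dense $G_\delta$ subset of $\{f:\|f\|_\beta\le1\}$, equipped with the uniform metric.*

Part (i) is distinct from the impossibility of honest adaptive bands over full Hölder balls (Low 1997). Honest adaptive bands do exist for functions whose uniform approximation error at resolution $2^{-j}$ is of exact order $2^{-j\beta}$ (Giné and Nickl 2010; Bull 2012). This property survives perturbations of small Hölder norm. It is also compatible with extra smoothness in the $L_2$-sense, as for a cusp $|x-x_0|^\beta$. Theorem 1 allows such a $g$. Hence a prior satisfying (F) that exploits the extra smoothness, in the sense of Eq. 1.3, fails on a class where frequentist bands succeed. A restriction of the kind imposed by Sniekers and van der Vaart (2020) is therefore not a peculiarity of Brownian motion.

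Log-concave priors can be minimax in the uniform norm when $\beta$ is known (Castillo 2014; Yang et al. 2017). The conflict between the likelihood and losses other than $L_2$ has been noted before. Arbel et al. (2013) proved that an $L_2$-adaptive sieve prior is polynomially suboptimal for pointwise loss, and Hoffmann et al. (2015) studied the interplay of loss and posterior concentration in general. Yoo and van der Vaart (2017) avoid the conflict by using Lepski's method in place of Bayes' rule. Ročková and Rousseau (2021) showed that three hierarchical Gaussian priors are not spatially adaptive in $L_2$. The lower bounds of Giordano et al. (2022) and Agapiou and Wang (2024) rest on the linearity of the posterior mean under a Gaussian prior, which is lost on mixing. We know of no earlier bound that covers hierarchical log-concave priors as a class.

Adaptation in the uniform norm is achieved, sometimes up to logarithmic factors, by spike-and-slab priors (Hoffmann et al. 2015; Ray 2017), tree priors (Castillo and Ročková 2021) and heavy-tailed series (Agapiou and Castillo 2024). Our results explain why such features are needed. Indeed, for given $a$ the proof of Theorem 1 only requires $\log N_n\le n^{\epsilon}$ for a small $\epsilon>0$, so an adaptive prior must involve more than $\exp(n^\epsilon)$ log-concave components.

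We prove attainment only in the white noise model, and we do not claim that the second terms in $a_1,a_2,a_3$ are sharp. For non-Gaussian priors that satisfy (H) but not (F), the range $\beta<\gamma\le3\beta+d$ is left open.

Section 2 contains the common tools and the proof of Proposition 4, and Sections 3–6 contain the other proofs. Section 7 returns to scaled Brownian motion, and Section 8 states the standard facts that we use.

We write $b=\beta/d$. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ the maximum norm. The norm $\|f\|_\beta$ is the sum of the uniform norms of the derivatives of order less than $\beta$ and the Hölder constants, of order $\beta-\lceil\beta\rceil+1$, of the highest of these. Constants implied by $\lesssim$ and $\asymp$ do not depend on $n$, and inequalities are asserted for large $n$.

## 2 Prior mass, bumps and tests

Let $L_f(\theta)=\exp(\langle\xi,\theta-f\rangle_n-\|\theta-f\|_n^2/2)$ be the likelihood ratio of $\theta$ to the true function $f$. In Lemmas 6 and 7, $\Pi$ may be any measure of total mass at most one. The first lemma is the Gaussian form of the evidence bound of Ghosal et al. (2000).

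**Lemma 6.** *If $S\subset\{\theta:\|\theta-f\|_n^2\le R\}$ and $\Pi(S)>0$, then*

$$\Pr\nolimits_f\Big(\int L_f\,d\Pi<e^{-R}\Pi(S)\Big)\le e^{-R/8}.$$

PROOF. Let $u$ be the mean of $\theta-f$ under $\Pi(\cdot\mid S)$. By Jensen's inequality the integral is at least $\Pi(S)\exp(\langle\xi,u\rangle_n-R/2)$. The variable $\langle\xi,u\rangle_n$ is centred normal with variance at most $R$. ∎

PROOF OF PROPOSITION 4. Put $\epsilon_n=Mn^{-\gamma/(2\gamma+d)}$ and $p_n=\Pi(\|\theta-g\|_\infty\le\epsilon_n)$, which is positive for large $n$. Choose a sample size $n'\in[n/4,n/2]$. Apply Lemma 6 at sample size $n$ to the uniform ball of radius $\epsilon_{n'}$, with $R=n\epsilon_{n'}^2$. As $\mathrm E_gL_g(\theta)=1$, we find

$$\mathrm E_g\Pi\big(\|\theta-g\|_\infty\le\epsilon_n\mid Y\big)\le e^{-R/8}+e^Rp_n/p_{n'}.$$

The left side tends to 1, so $-\log p_n\le-\log p_{n'}+O(n^{d/(2\gamma+d)})$. Iterating down to a bounded sample size gives a geometric sum, whence $-\log p_n\lesssim n^{d/(2\gamma+d)}$. This implies Eq. 1.3, since $\|\cdot\|_n^2\le n\|\cdot\|_\infty^2$. ∎

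Next we construct the bumps. Fix $r\ge1$, a power of two $q>r$, and a nonzero smooth function $\zeta$ with compact support in $(0,1/q)\times(0,1)^{d-1}$. Set

$$\psi(x)=\sum_{l=0}^r(-1)^l\binom rl\zeta(x_1-l/q,x_2,\dots,x_d).$$

For an admissible $h$ let $T=\{0,\dots,\lfloor1/h\rfloor-1\}^d$ and $k=|T|$. We only use sequences with $k\to\infty$ and $k/n\to0$. By the choice of $h$ we can place $k$ between any such prescribed sequence and $4^d$ times that sequence. Define

$$\psi_t=\frac{\psi(\cdot/h-t)}{\|\psi(\cdot/h)\|_n},\qquad U=U(\theta)=\big(\langle\theta,\psi_t\rangle_n\big)_{t\in T},\qquad f_v=\sum_{t\in T}v_t\psi_t .$$

In the regression model $h/q$ is eventually a multiple of the mesh. Hence in both models the $\psi_t$ are orthonormal, and orthogonal to the polynomials of degree less than $r$. They have disjoint supports, and $\|\psi(\cdot/h)\|_n^2\asymp n/k$. It follows that

$$\|U(\theta)\|_\infty\lesssim\sqrt{n/k}\,\|\theta\|_{n,\infty}. \tag{2.1}$$

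Furthermore, for given $M$ and a sufficiently small constant $c_1>0$,

$$\|v\|_\infty\le A:=c_1\sqrt n\,k^{-b-1/2}\quad\Longrightarrow\quad\|f_v\|_\beta\le M,\quad\|f_v\|_\infty\lesssim k^{-b}. \tag{2.2}$$

The next lemma combines the chi-square test (see Ingster and Suslina 2003) with the principle that sets of very small prior mass have small posterior mass (see Castillo 2008).

**Lemma 7.** *Let $\log n\le R\le k$ and $B=32\sqrt{kR}$. Suppose that $\|U(f)\|^2\le R$ and $\Pi(\|\theta-f\|_n^2\le R)\ge e^{-R}$. If a set $E$ satisfies $\Pi(E\cap\{\|U\|^2\le B\})\le e^{-6R}$, then, with $\Pr_f$-probability $1-O(1/R)$,*

$$\int_E(1+\|U\|)\,d\Pi(\theta\mid Y)\le e^{-2R}.$$

PROOF. Under $\Pr_\theta$ the vector $Z=(\langle Y,\psi_t\rangle_n)$ is $N(U,I_k)$. Let $G=\{\|Z\|^2\le k+2\sqrt{kR}\}$. Under $\Pr_f$ the variable $\|Z\|^2$ has mean at most $k+\sqrt{kR}$ and variance at most $6k$, so $\Pr_f(G^c)\le6/R$.

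For $s=\frac12\sqrt{R/k}$, Markov's inequality applied to $e^{-s\|Z\|^2}$ gives

$$\Pr\nolimits_\theta(G)\le e^{s(k+2\sqrt{kR})}(1+2s)^{-k/2}e^{-s\|U\|^2/(1+2s)}\le e^{5R/4-8R\|U\|^2/B}.$$

Hence $(1+\|U\|)\Pr_\theta(G)\le(1+\sqrt B)e^{-6R}$ whenever $\|U\|^2\ge B$. Also $1+\sqrt B\le7\sqrt n\le e^R$.

By Lemma 6 the event $G'=\{\int L_f\,d\Pi\ge e^{-2R}\}$ has probability at least $1-e^{-R/8}$. By Fubini's theorem,

$$\mathrm E_f1_{G\cap G'}\int_E(1+\|U\|)\,d\Pi(\theta\mid Y)\le e^{2R}\int_E(1+\|U\|)\Pr\nolimits_\theta(G)\,d\Pi(\theta)\le2e^{-3R}.$$

Markov's inequality completes the proof. ∎

## 3 Proof of Theorem 1: few hyperparameters

We first look at the posterior when there are no bumps. Each of its log-concave components is very tight in at least half of the coordinates $U_t$. We then add a few bumps at random places, so that every component meets one of them in a tight coordinate.

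Subtracting $g$ from $Y$ and $\theta$, we may assume that $g=0$. This preserves log-concavity. It also preserves (F), with $\|\theta\|_n\le n/2$ in place of $\|\theta\|_n\le n$. We may assume that $a<\beta/(2\beta+d)$.

Choose $\kappa$ with $a_1<b\kappa<a$, take $k\asymp n^\kappa$, and let $A$ be as in Eq. 2.2. Put

$$m=\lceil\log_2(nN_n)\rceil,\qquad R=8(R_n+mA^2),\qquad B=32\sqrt{kR}.$$

Because $\kappa<1/(2b+1)$, the number $A$ grows like a power of $n$. The inequality $b\kappa>a_1$ says precisely that both

$$A^6/k\asymp n^3k^{-6b-4}\qquad\text{and}\qquad A^4R_n/k\asymp n^{2+d/(2\gamma+d)}k^{-4b-3}$$

decrease like powers of $n$. As $m\le n^{o(1)}$, it follows that $m^4A^4R/k\to0$. Thus $R\le k$ and

$$mA\sqrt{B/k}\to0. \tag{3.1}$$

For $J\subset T$ with $m$ elements, let $v=A1_J$ and

$$E_J=\{\theta:\|\theta-f_v\|_{n,\infty}\le n^{-a}\},\qquad E_J'=\{\theta:A/2\le U_t\le2A\text{ for all }t\in J\}.$$

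By Eq. 2.1, and since $n^{-a}\ll k^{-b}$, the set $E'_J$ contains every function within $\|\cdot\|_n$-distance $1/n$ of $E_J$.

*Reduction to a finite mixture.* Put $\theta'=W_{\lambda_i}$ if $\lambda$ is in the $i$th cell, and let $\Pi'=\Pr(\lambda\in\Lambda_n,\theta'\in\cdot)$. This is a combination of $N_n$ log-concave laws, of total mass at most one. By (F) and Eq. 1.3,

$$\Pi'(\|\theta\|_n^2\le2R_n)\ge e^{-R_n}-2e^{-n}\ge e^{-2R_n}.$$

Hence $\Pi'(\|\theta-f\|_n^2\le R)\ge e^{-R}$ both for $f=0$ and for $f=f_v$.

Write $L=L_{f_v}$. For fixed functions with $s=\|\theta-\theta'\|_n\le1/n$, the variable $\log(L(\theta)/L(\theta'))$ is $N(s^2/2,s^2)$ under $\Pr_\theta$. Therefore

$$\mathrm E_{f_v}L(\theta)1\{L(\theta)>2L(\theta')\}\le e^{-n},$$

and the same holds with $\theta$ and $\theta'$ interchanged. Integrating over the joint law of $(\theta,\theta')$ and using (F), we obtain

$$\int_{E_J}L\,d\Pi\le2\int_{E_J'}L\,d\Pi'+Q_1,\qquad\int L\,d\Pi'\le2\int L\,d\Pi+Q_2,$$

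for nonnegative variables $Q_1,Q_2$ with means at most $3e^{-n}$. With probability tending to one, $Q_1$ and $Q_2$ are at most $e^{-n/2}$, while $\int L\,d\Pi'\ge e^{-2R}\ge e^{-n/4}$ by Lemma 6. In that case

$$\Pi(E_J\mid Y)\le8\,\Pi'(E'_J\mid Y)+4e^{-n/4}. \tag{3.2}$$

The probability of this inequality tends to one uniformly in $J$.

*Random bumps.* Let $J$ be uniformly distributed over the subsets of $T$ of size $m$, independently of $\xi$, and let $Y=f_v+\xi$. Write $\nu=\Pi'(\cdot\mid\xi)$ for the posterior computed from the noise alone. Since $\langle f_v,\theta\rangle_n=v^TU$,

$$\Pi'(E'_J\mid Y)=\frac{\int_{E'_J}e^{v^TU}d\nu}{\int e^{v^TU}d\nu}\le\frac{e^{2mA^2}\nu(E'_J)}{\int e^{v^TU}d\nu}. \tag{3.3}$$

Apply Lemma 7 with $f=0$ and $E=\{\|U\|^2>B\}$. With probability tending to one, $\nu(\|U\|^2>B)\le e^{-2R}$ and the vector $\bar U=\int U\,d\nu$ has norm at most $2\sqrt B$. Fix such a $\xi$.

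The mean of $|v^T\bar U|$ over $J$ is at most $mA\|\bar U\|/\sqrt k$, which tends to zero by Eq. 3.1. By Jensen's inequality the denominator in Eq. 3.3 is therefore at least $1/2$, with probability tending to one.

Under $\nu(\cdot\mid\|U\|^2\le B)$ the law of $U$ is a mixture of at most $N_n$ laws $\nu_i$ on the ball of radius $\sqrt B$. These are log-concave by Lemmas 9 and 10. For each $i$, at least half of the indices $t$ satisfy $\int U_t^2\,d\nu_i\le2B/k$. These sets of indices depend on $\xi$ only, so $J$ meets all of them with probability at least $1-N_n2^{-m}\ge1-1/n$. In that case Lemma 9 gives, for a constant $c>0$,

$$\nu(E'_J)\le e^{-2R}+2\exp\big(-cA\sqrt{k/B}\big).$$

Here $R\ge8mA^2$, and $A\sqrt{k/B}\gg mA^2$ by Eq. 3.1. Combining this with Eqs. 3.2 and 3.3, we see that $\Pi(E_J\mid Y)\le e^{-A^2}$ with probability tending to one under the joint law of $(J,\xi)$. The same is then true for some deterministic sequence of sets $J$. The corresponding functions $f_n=f_v$ have the required norms by Eq. 2.2. ∎

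## 4 Proof of Theorem 2: homogeneous priors

Now there may be arbitrarily many components, and we need one direction $v$ in which all of them are tight. Stationarity provides it. Let $w=\lfloor k^{1/d}/3\rfloor$ and $T_0=\{w,\dots,2w-1\}^d$.

**Lemma 8.** *Let $U$ be a stationary log-concave array on $T$, let $v\ne0$ be supported in $T_0$, and put $V=\sup_\omega|\sum_tv_te^{it^T\omega}|$. For $y,B>0$ put $z=y^2w^d/(V^2B)$. Then, with $c_0$ as in Lemma 9,*

$$\Pr\big(v^TU\ge y,\ \|U\|^2\le B\big)\le2e^{-c_0\sqrt z}.$$

*If $U$ is centred Gaussian, then this probability is at most $e^{-z/2}$.*

PROOF. Let $D=\{w,\dots,3w-1\}^d$, and let $U_D$ be the restriction of $U$ to $D$. For $u\in\{0,\dots,w-1\}^d$ the translate $v^u=(v_{t-u})$ is supported in $D$, and $D-u\subset T$. Weaken the constraint $\|U\|^2\le B$ to $\|U_{D-u}\|^2\le B$, and then translate by $u$. This shows that the probability is bounded, for every $u$, by

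$$P_u=\Pr\big((v^u)^TU_D\ge y,\ \|U_D\|^2\le B\big).$$

By Parseval's identity, $\sum_u((v^u)^Tx)^2\le V^2\|x\|^2$ for all $x\in\mathbb R^D$. Hence for every nonnegative definite matrix $S$ there is a $u$ with

$$(v^u)^TSv^u\le V^2\operatorname{tr}S/w^d. \tag{4.1}$$

We may assume that $\|U_D\|^2\le B$ has positive probability. Given this event $U_D$ is log-concave, and its second moment matrix $S$ has trace at most $B$. The first assertion follows from Eq. 4.1 and Lemma 9.

In the Gaussian case let $\Sigma$ be the covariance matrix of $U_D$, which we may assume to be nonzero. For $s>0$ put $S=s\Sigma(I+s\Sigma)^{-1}$. Reweighting the law of $U_D$ by $e^{-s\|U_D\|^2/2}$ gives the law $N(0,S/s)$, with normalising constant $\det(I-S)^{1/2}\le e^{-\operatorname{tr}S/2}$. For $u$ as in Eq. 4.1 the normal tail bound yields

$$\log P_u\le\frac{sB}2-\frac{\operatorname{tr}S}2-\frac{szB}{2\operatorname{tr}S}\le\frac{sB}2-\sqrt{szB}.$$

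Take $s=z/B$. ∎

We turn to the theorem. Put $p=3$ in case (i) and $p=1$ in case (ii), so that in both cases the hypothesis on $\gamma$ reads $2\gamma+d>p(2\beta+d)$. Decreasing $\gamma$ preserves Eq. 1.3, and the asserted exponent is constant for $\gamma\ge p(\beta+d/2)$. We may therefore assume that $\gamma\le p(\beta+d/2)$, in which case the exponent is $p\beta/(2\gamma+d)$. We may also increase $r$, so that $r>\beta+d$.

Let $R=4R_n$, and take $k\in[KR^p,4^dKR^p]$ for a constant $K\ge1$ chosen below. The number $A$ of Eq. 2.2 satisfies

$$A^2\asymp n^{1-p(2\beta+d)/(2\gamma+d)}.$$

The lower bound on $\gamma$ gives $A\to\infty$ and $k/n\to0$. The upper bound gives $A^2\le R/16$, if $c_1$ is small enough.

Choose an integer $l\ge0$ with $2^{-d}R/16<2^{ld}A^2\le R/16$. As $2^{ld}=o(k)$, the set $T_0$ contains a cube of side $2^l$. On this cube let $v$ be $A$ times the $d$-fold tensor product of the signs in Lemma 11, and let $v$ be zero elsewhere. Then

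$$2^{-d}R/16<\|v\|^2\le R/16,\qquad V^2\le2^d\|v\|^2. \tag{4.2}$$

Put $f_n=g+f_v$. Taylor expansion of $g$ on each cell gives $\|U(g)\|^2\lesssim nk^{-2r/d}$. This tends to zero, because $k\gtrsim n^{d/(2\beta+2d)}$. Hence $\|U(f_n)\|^2\le R$. By Eq. 1.3 and the triangle inequality, also $\Pi(\|\theta-f_n\|_n^2\le R)\ge e^{-R}$.

Let $E=\{\theta:v^TU\ge\|v\|^2/2\}$ and $B=32\sqrt{kR}$. Apply Lemma 8 to each $\Pi_\lambda$, with $y=\|v\|^2/2$. By Eq. 4.2,

$$z\ge c\sqrt{kR}\ge c\sqrt K\,R^{(p+1)/2},$$

for a constant $c>0$ that depends on $d$ only. Thus $\sqrt z$ in case (i), and $z$ in case (ii), can be made an arbitrarily large multiple of $R$ by the choice of $K$. We fix $K$ such that $\Pi_\lambda(E\cap\{\|U\|^2\le B\})\le e^{-6R}$ for all $\lambda$. The same bound then holds for $\Pi$.

By Lemma 7, with $\Pr_{f_n}$-probability tending to one,

$$\Pi(E\mid Y)\le e^{-2R},\qquad v^TU(\hat f_n)\le\|v\|^2/2+\|v\|.$$

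Finally, let $\theta$ be any function with $v^TU(\theta)\le\|v\|^2/2+\|v\|$. Since $U(f_n)=v+U(g)$,

$$v^TU(f_n-\theta)\ge\frac{\|v\|^2}2-2\|v\|\ge\frac{\|v\|^2}4=\frac A4\sum_t|v_t|.$$

Thus $\|U(f_n-\theta)\|_\infty\ge A/4$, and by Eq. 2.1,

$$\|\theta-f_n\|_{n,\infty}\gtrsim k^{-b}\asymp n^{-p\beta/(2\gamma+d)}.$$

This applies to every $\theta\notin E$ and to $\hat f_n$. ∎

## 5 Proof of Theorem 3: attainment

Let $V_j$ be the space of functions that are polynomials of degree less than $r$ on each dyadic cube of side $2^{-j}$. Level 0 of the basis spans $V_0$. Level $j\ge1$ spans $V_j\ominus V_{j-1}$, and consists of dilates and translates of a fixed orthonormal basis of $V_1\ominus V_0$. Level $j$ has $k_j\asymp2^{jd}$ elements, and for $\beta\le r$,

$$\Big\|\sum_ix_ie_{j,i}\Big\|_\infty\lesssim\sqrt{k_j}\,\|x\|_\infty,\qquad\Big|\int fe_{j,i}\Big|\lesssim\|f\|_\beta\,k_j^{-b-1/2}. \tag{5.1}$$

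*Properties of the prior.* Since $\tau_j\lesssim k_j^{-2/3}$, the series (1.5) converges uniformly almost surely. Given $\lambda=(\tau_j)$ it is log-concave. Its restrictions to the dyadic cubes of a given size are then independent and identically distributed modulo polynomials, which gives (H).

For (F), replace every $\tau_j<n^{-12}$ by zero. This leaves at most $\exp(O(\log^2n))$ sequences. The change in $W_\lambda$ is log-concave, with mean square $\|\cdot\|_n$-norm bounded by a multiple of

$$n\sum_jk_j\min(n^{-24},k_j^{-4/3})\lesssim n^{-5}.$$

Hence (F) follows from Lemma 9. Finally, Eq. 1.3 holds at $g=0$ because all $\tau_j$ vanish with positive probability.

*A single level.* The levels are independent under the posterior. Fix $f$ with $\|f\|_\beta\le M$ and a level $j$, and drop $j$ from the notation. Let $v$, $U$ and $Z=v+\xi$ be $\sqrt n$ times the coefficient vectors of $f$, $\theta$ and $Y$ at this level. Then $\xi\sim N(0,I_k)$, and $U=\sigma X$ for $\sigma=\sqrt n\,\tau$. By Eq. 5.1, $\|v\|_\infty\le A:=C_1\sqrt n\,k^{-b-1/2}$ for a constant $C_1$, and

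$$\|\theta-f\|_\infty\lesssim\sum_j\sqrt{k/n}\,\|U-v\|_\infty. \tag{5.2}$$

Probabilities below refer to $Y\sim\Pr_f$ together with a draw of $(\tau_j)$ and $\theta$ from the posterior. All bounds are uniform in $f$. Put $x=\log(nk)$. Since $\sum_jke^{-2x}\to0$, we may discard events of probability $O(ke^{-2x})$ at every level. In particular we assume that $\|\xi\|_\infty\le2\sqrt x$.

Given $Z$ and $\sigma>0$, the coordinate $U_i$ has a density $e^{-F}$ such that $F(u)-u^2/2$ is convex. If $u_i^*$ is its mode, then $F(u_i^*\pm(s+t))\ge F(u_i^*\pm s)+t^2/2$ for $s,t\ge0$. Integration over $s$ shows that $|U_i-u_i^*|>t$ has probability at most $e^{-t^2/2}$. For $\sigma=0$ put $u^*=0$. We may thus assume that

$$\|U-v\|_\infty\le\|Z-u^*\|_\infty+4\sqrt x, \tag{5.3}$$

where

$$\|Z-u^*\|_\infty=\begin{cases}\min(\|Z\|_\infty,1/\sigma),&\text{in the Laplace case},\\ \|Z\|_\infty/(1+\sigma^2),&\text{in the normal case}.\end{cases}$$

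Let $\phi$ be the standard normal density and $\ell_\sigma(z)=\mathrm E\exp(z\sigma X_1-\sigma^2X_1^2/2)$, so that $\ell_\sigma\phi$ is the density of $\sigma X_1+\xi_1$. The function $\ell_\sigma$ is even and nondecreasing in $|z|$, and $\ell_\sigma\ge e^{-\sigma^2}$ by Jensen's inequality. The posterior weight of $\sigma$ is proportional to its prior weight times $\prod_i\ell_\sigma(Z_i)$.

Define $k_*$ by $k_*^{-b}=\rho_n$. We treat three ranges of levels.

*Low levels ($k\le k_*$), Laplace case.* Put $\Gamma=k^{1/6}+\log n$. We show that $\|U-v\|_\infty\lesssim\Gamma$. Since $k\le n^{3/4}$, there is a value $\sigma_0\in(1/(2\Gamma),1/\Gamma]$ of prior weight at least $1/n$. For $0\le\sigma\le\sigma_0$ put $q_\sigma=\ell_\sigma/\ell_{\sigma_0}$.

The function $q_\sigma(z)$ is nonincreasing in $|z|$. This is clear for $\sigma=0$. For $\sigma>0$ it is the mean of the decreasing function $(\sigma_0/\sigma)e^{-u(1/\sigma-1/\sigma_0)}$ under the density on $u>0$ proportional to $\cosh(zu)e^{-u^2/2-u/\sigma_0}$. These densities have monotone likelihood ratio in $|z|$, which proves the claim. As $|Z_i|$ is stochastically larger than $|\xi_i|$,

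$$\mathrm E\,q_\sigma(Z_i)\le\int q_\sigma\phi=1+\int(\ell_\sigma-\ell_{\sigma_0})\Big(\frac1{\ell_{\sigma_0}}-1\Big)\phi.$$

For $|z|\le1/(2\sigma_0)$ we have $e^{-\sigma^2}\le\ell_\sigma(z)\le1/(1-\sigma^2z^2)$, so both brackets are $O(\sigma_0^2(1+z^2))$. For the other $z$ the integrand is at most $(\ell_\sigma+\ell_{\sigma_0})\phi$, and its integral is $O(\sigma_0^4)$ by Markov's inequality for the fourth moment. Hence, for a universal constant $C_2$,

$$\mathrm E\,q_\sigma(Z_i)\le1+C_2\sigma_0^4. \tag{5.4}$$

Let $K\ge4$ be a constant and $z_0=K/\sigma_0$. If $\|v\|_\infty\le2z_0$, then the desired bound follows from Eq. 5.3. Otherwise there is a nonrandom index $i_0$ with $|v_{i_0}|>2z_0$, and hence $|Z_{i_0}|\ge z_0$.

For $\sigma\le1/(2z_0)$ we have $\ell_\sigma(z_0)\le4/3$. On the other hand, integration over $\sigma_0X_1\in[z_0-1,z_0]$ gives

$$\ell_{\sigma_0}(z_0)\ge\frac1{2\sigma_0}e^{z_0^2/2-1/2-z_0/\sigma_0}\ge e^{z_0^2/4}.$$

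Thus $q_\sigma(Z_{i_0})\le2e^{-K^2\Gamma^2/4}$. For the other coordinates we use Eq. 5.4 and $k\sigma_0^4\le\Gamma^2$. It follows that, outside the discarded events, $\sigma\le1/(2z_0)$ has probability at most $2n\exp((C_2-K^2/4)\Gamma^2)$. This is at most $1/n$ if $K$ is large. For the remaining $\sigma$ we have $1/\sigma\le4K\Gamma$, and Eq. 5.3 gives the bound.

*Low levels ($k\le k_*$), normal case.* Now put $\Gamma=k^{1/2}+\log n$. Call $\sigma$ bad if $\|Z\|_\infty/(1+\sigma^2)>4\Gamma$. For a bad $\sigma$ choose $\sigma'=\sqrt n\,\tau'$, with $\tau'$ a power of two, such that $2\le\sigma'^2/(1+\sigma^2)<8$.

Since $k\le\sqrt n$, we have $\|Z\|_\infty\lesssim\sqrt{n/k}$, and hence $\tau'^2\lesssim k^{-3/2}/\log n$. So $\tau'$ is a possible value of $\tau$, and its prior weight is at least $1/(4\sqrt n)$. The log likelihood ratio of $\sigma$ to $\sigma'$ is at most

$$\frac k2\log9-\frac{\|Z\|^2}{4(1+\sigma^2)}\le-2\Gamma^2.$$

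The bad values therefore have total posterior mass at most $4\sqrt n\,e^{-2\Gamma^2}\le1/n$. Otherwise $\|U-v\|_\infty\lesssim\Gamma$, by Eq. 5.3.

There are $O(\log n)$ low levels. With probability tending to one they contribute to Eq. 5.2 at most a multiple of $k_*^{2/3}/\sqrt n$ in the Laplace case, and of $k_*/\sqrt n$ in the normal case. In each case this equals $\rho_n$.

*Middle levels ($k>k_*$ and $A>1/5$).* Here $k\lesssim n^{1/(2b+1)}$, and Eq. 5.3 gives $\|U-v\|_\infty\le A+6\sqrt x$. The contribution to Eq. 5.2 is at most a multiple of

$$k_*^{-b}+n^{-b/(2b+1)}\sqrt{\log n}\lesssim\rho_n.$$

*High levels ($A\le1/5$).* Here $k\gtrsim n^{1/(2b+1)}$. Let $H^2=\int(\sqrt{\ell_\sigma}-1)^2\phi$. For both laws of $X_1$,

$$2H\ge\Big|\int\cos z\,(\ell_\sigma(z)-1)\phi(z)\,dz\Big|=e^{-1/2}\big(1-\mathrm E\cos(\sigma X_1)\big)\ge\tfrac29\min(\sigma^2,1).$$

The function $\chi_i(z)=\cosh(v_iz)e^{-v_i^2/2}-1$ satisfies $\int\chi_i\phi=0$ and $\int\chi_i^2\phi=\cosh(v_i^2)-1\le A^4$. If $\sigma\ge5A$, then $A^2\le H/2$, and the Cauchy–Schwarz inequality gives

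$$\mathrm E\sqrt{\ell_\sigma(Z_i)}=\int\sqrt{\ell_\sigma}\,(1+\chi_i)\phi\le1-H^2/2+HA^2\le1.$$

The prior weight of $\tau=0$ is at least $1/2$. Hence the posterior weight of a value $\tau>0$ is at most $\min(1,\tau\prod_i\ell_\sigma(Z_i))$, which has mean at most $\sqrt\tau$ if $\sigma\ge5A$. Summing over $\tau$, we see that $\sigma\ge5A$ has probability $O(k^{-1/3})$. The sum of these probabilities over the high levels tends to zero.

Given $\sigma<5A\le1$, the posterior density of $U_i$ relative to its prior is at most $e^{Z_i^2/2+1}\le e^{6x}$. The prior probability that $|U_i|>8\sigma x$ is at most $e^{-8x}$. We may therefore assume that $\|U-v\|_\infty\lesssim Ax$. The high levels then contribute at most a multiple of

$$\sum k^{-b}\log(nk)\lesssim n^{-b/(2b+1)}\log n\lesssim\rho_n.$$

Adding the three contributions in Eq. 5.2 proves the theorem. ∎

## 6 Proof of Corollary 5

(i) A set that contains $f_n$ and has diameter at most $\delta\rho_n$ lies in the ball that appears in Eq. 1.4. With probability tending to one this ball has posterior mass less than $\eta$.

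(ii) The marginal likelihood at $\hat\lambda$ is at least its average under $\pi$. Hence $\Pi_{\hat\lambda}(\cdot\mid Y)\le K_n\Pi(\cdot\mid Y)$, and the factor $K_n$ is absorbed in Eq. 1.4 by decreasing $\delta$.

(iii) The unit Hölder ball is compact for the uniform metric. The map $f\mapsto\mathrm E_f\Pi(\|\theta-f\|_\infty\le n^{-a}\mid Y)$ is upper semicontinuous, by Fatou's lemma and the continuity of $f\mapsto\Pr_f$ in total variation. So the set $O_l$ of all $f$ in the ball at which this map is less than $1/l$ for some $n\ge l$ is open.

The smooth functions $g$ with $\|g\|_\beta<1$ are uniformly dense in the ball, as is seen by dilating, mollifying and shrinking. For such a $g$, apply the theorem with $M=1-\|g\|_\beta$. The resulting $f_n$ converge uniformly to $g$ and eventually belong to $O_l$. Thus $O_l$ is dense, and by Baire's theorem so is $\bigcap_lO_l$. ∎

## 7 Example: scaled Brownian motion

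Sniekers and van der Vaart (2020) use the model (1.1) with $d=1$ and $\Delta_n=1/(n+1/2)$. Their prior is $\sqrt c\,W$, for $W$ a Brownian motion and $c\in I_n=[\log n/n,n/\log n]$. This satisfies (H) with $r=1$.

Their hierarchical method gives $c$ an inverse gamma prior truncated to $I_n$. For $\epsilon=n^{-1/3}$ the interval $[\epsilon,2\epsilon]$ has prior mass at least $e^{-C/\epsilon}$. By the classical small ball estimate for Brownian motion, so has the event $\|W\|_\infty\le\sqrt{\epsilon/2}$. Hence Eq. 1.3 holds with $g=0$ and $\gamma=1$. By Theorem 2(ii), for every $\beta<1$ the posterior misses at distance $n^{-a}$, with $a=\max\{\beta/(2\beta+2),\beta/3\}$.

For their likelihood-based empirical Bayes method, let $\pi$ be uniform on a grid of $O(n\log n)$ points of $I_n$ that includes the endpoints and has successive ratios at most $1+1/n$. If $c\le c'\le c(1+1/n)$, then the normal densities on $\mathbb R^n$ satisfy $\Pi_c\le\sqrt e\,\Pi_{c'}$. Thus Corollary 5(ii) applies with $K_n=O(n\log n)$.

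The left endpoint of $I_n$ gives $\Pi(\|\theta\|_n^2\le\log n)\gtrsim1/(n\log n)$, so Eq. 1.3 holds at $g=0$ for every $\gamma$. The empirical Bayes posterior therefore misses at distance $n^{-\beta/(2\beta+2)}$, for every $\beta>0$.

The bumps of Section 4 stay away from the boundary, so these conclusions are unchanged if the bands are restricted to subintervals that increase to $(0,1)$. The loss that is logarithmic on the functions considered by Sniekers and van der Vaart is thus polynomial on Hölder balls.

## 8 Technical results for easy reference

**Lemma 9** (Prékopa 1973; Borell 1974). *Log-concavity of laws on Euclidean spaces is preserved by products, affine maps, weak limits, conditioning on convex sets of positive probability, and reweighting by log-concave functions. There is a universal constant $c_0>0$ such that every log-concave random element $X$ of a separable Hilbert space with $\mathrm E\|X\|^2\le s^2$ satisfies $\Pr(\|X\|\ge t)\le2e^{-c_0t/s}$, for $s,t>0$.*

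**Lemma 10.** *If the prior is log-concave, then the posterior law of $U$ is log-concave, $\Pr_f$-almost surely for every $f$.*

PROOF. Extend $(\psi_t)$ to an orthonormal basis of $L_2(\mu_n)$. By Lemma 9 the law of $U$ given the first $l\ge k$ coordinates of $Y$ is log-concave. This settles the regression model. In the white noise model these laws converge weakly to the posterior law as $l\to\infty$, by martingale convergence. The convergence holds almost surely under the marginal law of $Y$, which is equivalent to $\Pr_f$. ∎

**Lemma 11** (Rudin–Shapiro; see Rudin 1959). *For every integer $l\ge0$ there are signs $\epsilon_0,\dots,\epsilon_{2^l-1}$ such that $|\sum_t\epsilon_te^{it\omega}|^2\le2^{l+1}$ for all real $\omega$.*
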